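# A short proof of the complexity bounds for the primal-dual regularized SQP and SQCQP methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marques Alves, Monteiro and Svaiter proposed two second-order variants of the proximal method of multipliers for convex programs with Lipschitz continuous Hessians and at least one KKT pair. This paper gives a short, self-contained proof of their $\mathcal O(1/k)$ pointwise and $\mathcal O(1/k^{3/2})$ ergodic rates, with the same dependence on the data. It also recovers their doubly logarithmic bound on the number of subproblems per iteration. As in their proof, that bound uses a positive Lipschitz constant for the Hessian of the objective and a termination test at the first trial stepsize. The analysis is shortened by: a) reading the ergodic estimates off one affine function; b) bounding the cost of the stepsize search through the stepsize it returns; and c) treating both methods with one model of the Lagrangian.

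2000 Mathematics Subject Classification: 90C25, 90C30, 47H05.

Key words: convex programming, complexity, proximal method of multipliers, extragradient, bisection, SQP, SQCQP.

## 1 Introduction

This paper revisits the complexity analysis, due to Marques Alves, Monteiro and Svaiter [7], of two methods for the problem

$$\min\ f_0(x)\quad\text{s.t.}\quad g(x)\le 0. \tag{1}$$

Here $f_0$ and the components of $g=(f_1,\dots,f_m)$ are convex functions on $\mathbb R^n$ with Lipschitz continuous Hessians, and a Karush–Kuhn–Tucker (KKT) pair is assumed to exist.

Rockafellar's proximal method of multipliers [12] moves from $z=(x,y)$ to the saddle point of

$$\min_{x'\in\mathbb R^n}\max_{y'\in\mathbb R^m_+}\ K(x',y')+\frac1{2\lambda}\left[\|x'-x\|^2-\|y'-y\|^2\right], \tag{2}$$

where $K$ is the Lagrangian of (1). The two methods of [7] take for $K$ a second-order model of the Lagrangian, choose $\lambda$ by bisection, and then make an extragradient step. The subproblem is a quadratic program in the *re-SQP method* and a quadratically constrained one in the *re-SQCQP method*. The main results of [7] are pointwise and ergodic rates for these methods (Theorems 5.9 and 5.14) and the resulting bounds on iterations and subproblems (Corollaries 5.10 and 5.15). We prove them, with explicit constants, in Theorem 4.2 and Corollary 4.3.

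The proof in [7] passes through two frameworks for monotone inclusions, built on the hybrid proximal extragradient (HPE) method of Solodov and Svaiter [13]. It imports its descent, averaging and resolvent estimates from Monteiro and Svaiter [9, 10, 11]. Our proof imports none of these, and it is simpler in three respects.

First, the ergodic residuals are the slope and one value of a single affine function. Bounding that function on a sphere gives the estimate for the error term. Comparing it with the Lagrangian gives the saddle-point inequality. Enlargements of operators are not needed for (1).

Second, the search is analyzed after it has stopped. It terminates whatever its initial bracket, and the width of that bracket is controlled by the stepsize it returns. The rate analysis already bounds this stepsize from below. We therefore never compare a trial point with a solution, as is done in [7, Lemmas 4.8 and 4.9]. We also track only the endpoints of the bracket, so the target interval of [7, Lemma 4.4] is not needed.

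Third, the two methods differ only in the multiplier that weights the constraint Hessians in the model. One remainder formula and one analysis cover both.

Several ingredients are known. The descent inequality (6) goes back to [9, 13]. The ball containing the points $\tilde z_i$, and the ergodic constant obtained from it, are recorded in [8, Section 2], which studies a different method for (1). The inequality behind Lemma 3.1 is from [11, Lemma 4.3], and the Taylor estimates are those of [7]. Bounding the cost of a search in terms of its output is an idea found, for other procedures, in Jiang and Mokhtari [5] and Carmon et al. [3].

Short rate proofs for higher-order extragradient methods were given by Adil et al. [1] and by Huang and Zhang [4], and our lower bound on the sum of the stepsizes uses a power-mean argument as in [4]. Those papers treat different algorithms, without a stepsize search. They also assume a uniform smoothness constant, which the KKT map of (1) need not have. Under an assumption of that kind, anchored methods attain faster pointwise rates [6].

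**Organization of the paper.** Section 2 estimates the residuals of an extragradient sequence. It also recovers the rates of the two general frameworks [7, Theorems 2.6, 2.9 and 3.5]. Section 3 analyzes the search with exact subproblem solutions, which is the case both methods use; the version for inexact solvers [7, Theorem 4.11] is not reproved. Section 4 proves the main results.

## 2 Large-step extragradient sequences

**Notation.** Throughout, $\mathbb E$ is a Euclidean space and matrices carry the operator norm. We write $\log^+t=\max\{\log t,0\}$, and $y^+$ for the componentwise positive part of $y$.

### 2.1 Pointwise and ergodic estimates

Fix $z_0,z^*\in\mathbb E$ and $\sigma\in[0,1)$, and set

$$d_0:=\|z_0-z^*\|,\qquad R:=d_0/\sqrt{1-\sigma^2}.$$

For $i=1,\dots,k$, let $\lambda_i>0$, $\varepsilon_i\ge0$ and $\tilde z_i,v_i\in\mathbb E$ be given. Put $z_i:=z_{i-1}-\lambda_iv_i$ and $t_i:=\|\tilde z_i-z_{i-1}\|$, and assume that

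$$\|\tilde z_i-z_i\|^2+2\lambda_i\varepsilon_i\le\sigma^2t_i^2,\qquad \langle v_i,\tilde z_i-z^*\rangle+\varepsilon_i\ge0. \tag{3}$$

In particular, $\lambda_i\|v_i\|=\|z_{i-1}-z_i\|\le(1+\sigma)t_i$. With $\Lambda_k:=\sum_{i=1}^k\lambda_i$, the ergodic quantities are

$$\tilde z_k^a:=\frac1{\Lambda_k}\sum_{i=1}^k\lambda_i\tilde z_i,\qquad v_k^a:=\frac1{\Lambda_k}\sum_{i=1}^k\lambda_iv_i,\qquad \varepsilon_k^a:=\frac1{\Lambda_k}\sum_{i=1}^k\lambda_i\big(\varepsilon_i+\langle v_i,\tilde z_i-\tilde z_k^a\rangle\big). \tag{4}$$

Replacing $v_i$ by $v_i-v_k^a$ in the last sum, as in [7], does not change it. These quantities describe the affine function

$$G_k(w):=\sum_{i=1}^k\lambda_i\big(\langle v_i,\tilde z_i-w\rangle+\varepsilon_i\big)=\Lambda_k\big(\langle v_k^a,\tilde z_k^a-w\rangle+\varepsilon_k^a\big). \tag{5}$$

**Lemma 2.1.** *Under (3),*

$$\|z_k-z^*\|\le d_0,\qquad \sum_{i=1}^kt_i^2\le R^2,\qquad \Lambda_k\|v_k^a\|\le2d_0,\qquad \Lambda_k\varepsilon_k^a\le2Rd_0 .$$

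*Proof.* For every $w\in\mathbb E$, expanding the squares gives

$$\|z_{i-1}-w\|^2-\|z_i-w\|^2=t_i^2-\|\tilde z_i-z_i\|^2+2\lambda_i\langle v_i,\tilde z_i-w\rangle .$$

Use the first inequality in (3) and sum over $i$ to obtain

$$2G_k(w)+(1-\sigma^2)\sum_{i=1}^kt_i^2\le\|z_0-w\|^2-\|z_k-w\|^2. \tag{6}$$

By (3), $G_k(z^*)\ge0$. Hence $\|z_k-z^*\|^2+(1-\sigma^2)\sum_{i\le k}t_i^2\le d_0^2$. This proves the first two bounds, and the third follows because $\Lambda_kv_k^a=z_0-z_k$.

The same inequality at index $i$ and the Cauchy–Schwarz inequality give

$$\|\tilde z_i-z^*\|\le\|z_i-z^*\|+\sigma t_i\le d_0\Big(1+\frac{\sigma^2}{1-\sigma^2}\Big)^{1/2}=R.$$

So $\tilde z_k^a$ lies in the ball with center $z^*$ and radius $R$. On the boundary of this ball, (6) gives $2G_k\le(R+d_0)^2-(R-d_0)^2=4Rd_0$. Since $G_k$ is affine, the same bound holds inside the ball, and $G_k(\tilde z_k^a)=\Lambda_k\varepsilon_k^a$. □

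As in [7], let $\Psi$ be the class of continuous, strictly increasing functions $\psi:\mathbb R_+\to\mathbb R_+$ with $\psi(0)=0$ such that $s\mapsto1/\psi(s^p)$ is convex on $(0,\infty)$ for some $p\ge1/2$. Section 4 uses only linear $\psi$, for which $p=1$ works.

**Theorem 2.2.** *Assume (3), and suppose that for some $\psi\in\Psi$ and $c>0$,*

$$\lambda_i\psi(t_i)\ge c,\qquad i=1,\dots,k. \tag{7}$$

*Let $\psi_k:=\psi(R/\sqrt k)/c$. Then:*

*(a) (pointwise rate) for some $i\le k$,*
$$\|v_i\|\le\frac{(1+\sigma)R\psi_k}{\sqrt k},\qquad \varepsilon_i\le\frac{\sigma^2R^2\psi_k}{2k};$$

*(b) (ergodic rate)*
$$\|v_k^a\|\le\frac{2d_0\psi_k}{k},\qquad \varepsilon_k^a\le\frac{2Rd_0\psi_k}{k}.$$

*Proof.* (a) By Lemma 2.1, some $i\le k$ has $t_i\le R/\sqrt k$, and then $1/\lambda_i\le\psi_k$ by (7). Now use $\lambda_i\|v_i\|\le(1+\sigma)t_i$ and $2\lambda_i\varepsilon_i\le\sigma^2t_i^2$.

(b) Each $t_i$ is positive by (7). Since $2p\ge1$, the power-mean inequality shows that the mean of the numbers $t_i^{1/p}$ is at most $(R/\sqrt k)^{1/p}$. The function $s\mapsto 1/\psi(s^p)$ is convex and decreasing, so Jensen's inequality yields $\Lambda_k\ge c\sum_i1/\psi(t_i)\ge k/\psi_k$. Apply Lemma 2.1. □

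### 2.2 The GLS-HPE and GLS-IPE frameworks

This subsection is not used later. Let $T$ be a maximal monotone operator with a zero, and let $z^*$ be the zero nearest to $z_0$. Recall that $v\in T^\varepsilon(z)$ means $\langle v-v',z-z'\rangle\ge-\varepsilon$ whenever $v'\in T(z')$. An iteration of the *GLS-HPE framework* of [7] satisfies $v_i\in T^{\varepsilon_i}(\tilde z_i)$, the first inequality in (3), and (7).

In the *GLS-IPE framework*, $T=F+B$. Here $B$ is maximal monotone, and $F$ is monotone and continuous on a closed convex set $\Omega\supset\operatorname{Dom}B$. Two standard facts are part of this setting: $T$ is maximal monotone [10, Proposition A.1], and $\operatorname{Dom}B^\varepsilon\subset\operatorname{cl}(\operatorname{Dom}B)\subset\Omega$ [2, Corollary 3.8]. Iteration $i$ uses a map $\mathcal A_i$ and a function $\phi_i$ such that

$$\|F(w)-\mathcal A_i(w)\|\le\phi_i(\|w-z_{i-1}\|)\,\|w-z_{i-1}\|\qquad\forall w\in\Omega.$$

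It finds $u_i\in\mathcal A_i(\tilde z_i)+B^{\varepsilon_i}(\tilde z_i)$ with

$$\|\lambda_iu_i+\tilde z_i-z_{i-1}\|^2+2\lambda_i\varepsilon_i\le\hat\sigma_i^2t_i^2,\qquad 0<\sigma_\ell\le\lambda_i\phi_i(t_i)\le\sigma_u,$$

where $0\le\hat\sigma_i\le\sigma-\sigma_u$, and it sets $v_i=u_i+F(\tilde z_i)-\mathcal A_i(\tilde z_i)$.

**Corollary 2.3.** *In the GLS-HPE framework, the bounds of Theorem 2.2 hold, $\varepsilon_k^a\ge0$, and $v_k^a\in T^{\varepsilon_k^a}(\tilde z_k^a)$. The same is true in the GLS-IPE framework, with $c=\sigma_\ell$, provided that $\phi_i\le\psi\in\Psi$ for all $i$. There one also has $v_i\in F(\tilde z_i)+B^{\varepsilon_i}(\tilde z_i)$.*

*Proof.* In the second framework, the last inclusion holds by the definition of $v_i$. It implies $v_i\in T^{\varepsilon_i}(\tilde z_i)$ because $F$ is monotone. The triangle inequality in $\mathbb E\times\mathbb R$ gives

$$\big(\|\tilde z_i-z_i\|^2+2\lambda_i\varepsilon_i\big)^{1/2}\le\hat\sigma_it_i+\lambda_i\phi_i(t_i)t_i\le\sigma t_i,$$

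and (7) is immediate. So it suffices to treat the first framework.

For $v'\in T(z')$ we have $\langle v_i-v',\tilde z_i-z'\rangle+\varepsilon_i\ge0$. The choice $(z',v')=(z^*,0)$ completes (3), so Theorem 2.2 applies. Averaging with weights $\lambda_i/\Lambda_k$ and using (5) gives $\langle v_k^a-v',\tilde z_k^a-z'\rangle+\varepsilon_k^a\ge0$. If $\varepsilon_k^a$ were negative, maximality would give $v_k^a\in T(\tilde z_k^a)$, and the choice $(z',v')=(\tilde z_k^a,v_k^a)$ would be a contradiction. □

Since $R\le(1+\sigma/\sqrt{1-\sigma^2})d_0$, this proves [7, Theorems 2.6, 2.9 and 3.5] with constants no larger than the original ones.

## 3 Search procedure for the stepsize $\lambda$

Let $T$ be a monotone operator and let $z\in\mathbb E$. Suppose that for each $\lambda>0$ we can compute a point $\tilde z(\lambda)\ne z$ with $(z-\tilde z(\lambda))/\lambda\in T(\tilde z(\lambda))$. Let $\phi(t)=at+bt^2$, where $a,b\ge0$ are not both zero, and define

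$$h(\lambda):=\lambda\,\phi(\|\tilde z(\lambda)-z\|)>0.$$

Given $0<\sigma_\ell<\sigma_u$, the goal is to find $\lambda$ with $h(\lambda)\in[\sigma_\ell,\sigma_u]$. We write $\gamma:=\log(\sigma_u/\sigma_\ell)$.

**Lemma 3.1.** *If $0<\lambda\le\mu$, then $(\mu/\lambda)\,h(\lambda)\le h(\mu)\le(\mu/\lambda)^3h(\lambda)$.*

*Proof.* Let $w=z-\tilde z(\lambda)$ and $w'=z-\tilde z(\mu)$ have norms $t$ and $t'$. Monotonicity and the Cauchy–Schwarz inequality give

$$0\ge\langle w/\lambda-w'/\mu,\ w-w'\rangle\ge(t/\lambda-t'/\mu)(t-t').$$

Thus $t\le t'\le(\mu/\lambda)t$, and so $\phi(t)\le\phi(t')\le(\mu/\lambda)^2\phi(t)$. □

The following is the procedure of [7] with initial guess $1$.

**Bracketing/Bisection procedure:**

(1) Evaluate $h(1)$. If $h(1)\in[\sigma_\ell,\sigma_u]$, output $\lambda=1$ and stop. Otherwise set $[\lambda_-,\lambda_+]=[1,\sigma_u/h(1)]$ if $h(1)<\sigma_\ell$, and $[\lambda_-,\lambda_+]=[\sigma_\ell/h(1),1]$ if $h(1)>\sigma_u$.

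(2) Evaluate $h$ at $\lambda=\sqrt{\lambda_-\lambda_+}$. If $h(\lambda)\in[\sigma_\ell,\sigma_u]$, output $\lambda$ and stop.

(3) Set $\lambda_-\leftarrow\lambda$ if $h(\lambda)<\sigma_\ell$, and $\lambda_+\leftarrow\lambda$ otherwise. Return to step 2.

**end**

**Proposition 3.2.** *Suppose that the procedure does not stop in step 1, and let $\Delta=\log(\lambda_+/\lambda_-)$ for the bracket formed there. Then it stops after at most $2+\log_2(3\Delta/\gamma)$ evaluations of $h$, and its output $\lambda$ satisfies*

$$\Delta\le\gamma+3|\log\lambda|. \tag{8}$$

*Proof.* The first bracket satisfies $h(\lambda_-)\le\sigma_\ell$ and $h(\lambda_+)\ge\sigma_u$, by the lower bound in Lemma 3.1. Step 3 preserves these inequalities. By the upper bound in the lemma, any bracket satisfying them has $\log(\lambda_+/\lambda_-)\ge\gamma/3$. Each execution of step 3 halves this logarithm, so there are at most $\log_2(3\Delta/\gamma)$ executions. Adding the first and last evaluations gives the count.

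If $h(1)>\sigma_u$, then $\lambda<1$ and $e^\Delta\sigma_\ell=h(1)\le\lambda^{-3}h(\lambda)\le\lambda^{-3}\sigma_u$. If $h(1)<\sigma_\ell$, then $\lambda>1$ and $\sigma_\ell\le h(\lambda)\le\lambda^3h(1)=\lambda^3e^{-\Delta}\sigma_u$. In both cases (8) follows. □

## 4 Applications to SQP type methods

We return to (1), under the hypotheses of [7]:

O.1) each $f_i$, $0\le i\le m$, is convex and twice continuously differentiable;

O.2) each $\nabla^2f_i$ is Lipschitz continuous with constant $L_i$;

O.3) the set of KKT pairs of (1) is nonempty.

Let $\mathbb E=\mathbb R^n\times\mathbb R^m$, $\Omega=\mathbb R^n\times\mathbb R^m_+$ and $\mathcal L(x,y)=f_0(x)+\langle y,g(x)\rangle$. Also put

$$L_g:=(L_1,\dots,L_m),\qquad\theta(x):=\Big(\sum_{i=1}^m\|\nabla^2f_i(x)\|^2\Big)^{1/2}.$$

For a differentiable function $K$ on $\mathbb E$, write $DK:=(\nabla_xK,-\nabla_yK)$ and $T_K:=DK+N_\Omega$, where $N_\Omega$ is the normal cone operator of $\Omega$. The KKT pairs are the zeros of $T_{\mathcal L}$. If $K$ is convex-concave on $\Omega$ and $v\in T_K(z)$ with $z=(x,y)$, the gradient inequalities in $x$ and in $y$ give

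$$K(x,y')-K(x',y)\le\langle v,z-z'\rangle\qquad\forall z'=(x',y')\in\Omega. \tag{9}$$

Adding two such inequalities shows that $T_K$ is monotone.

Following [7, Definition 5.2], a triple $(z,v,\varepsilon)\in\Omega\times\mathbb E\times\mathbb R_+$ is a *$(\bar\rho,\bar\varepsilon)$-saddle point* if $\|v\|\le\bar\rho$, $\varepsilon\le\bar\varepsilon$ and

$$\mathcal L(x,y')-\mathcal L(x',y)\le\langle v,z-z'\rangle+\varepsilon\qquad\forall z'=(x',y')\in\Omega. \tag{10}$$

This is the $\varepsilon$-subdifferential inclusion (77) of [7], written out.

### 4.1 The re-SQP and re-SQCQP methods

Set $\kappa=1$ for re-SQP and $\kappa=0$ for re-SQCQP. Given $z=(x,y)\in\mathbb E$, write $s=x'-x$, $H_i=\nabla^2f_i(x)$ and $\hat y=\kappa y^++(1-\kappa)y'$. The model of $\mathcal L$ at $z$ is

$$K_z(x',y'):=f_0(x)+\langle\nabla f_0(x),s\rangle+\langle y',g(x)+\nabla g(x)^Ts\rangle+\frac12\Big\langle s,\Big(H_0+\sum_{i=1}^m\hat y_iH_i\Big)s\Big\rangle .$$

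On $\Omega$ it is convex in $x'$ and affine in $y'$, and $DK_z$ is the map $\mathcal A_z$ of [7, (90) and (121)]. Problem (2) with $K=K_z$ is strongly convex-concave. It therefore has a unique saddle point $\tilde z=\tilde z(z,\lambda)\in\Omega$, characterized by

$$(z-\tilde z)/\lambda\in T_{K_z}(\tilde z). \tag{11}$$

Define

$$v(z,\lambda):=\frac{z-\tilde z}{\lambda}+D(\mathcal L-K_z)(\tilde z),$$

$$a(z):=\frac{L_0+\langle L_g,y^+\rangle+3\kappa\theta(x)}2,\qquad \phi_z(t):=a(z)\,t+\frac23\|L_g\|t^2 .$$

**Lemma 4.1.** *Let $z\in\mathbb E$, $\lambda>0$, $\tilde z=\tilde z(z,\lambda)$, $v=v(z,\lambda)$ and $t=\|\tilde z-z\|$. Then*

$$v\in T_{\mathcal L}(\tilde z),\qquad\|\lambda v+\tilde z-z\|\le\lambda\phi_z(t)\,t.$$

*Proof.* The inclusion follows from (11). For the inequality we must show that $\|\nabla(\mathcal L-K_z)(\tilde z)\|\le\phi_z(t)t$. Let $r_i$ be $f_i$ minus its second-order Taylor polynomial at $x$. Then

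$$(\mathcal L-K_z)(x',y')=r_0(x')+\sum_{i=1}^my_i'r_i(x')+\frac\kappa2\sum_{i=1}^m(y_i'-y_i^+)\langle s,H_is\rangle .$$

At $\tilde z=(\tilde x,\tilde y)$ we have $\|s\|\le t$, and $\|\tilde y-y^+\|\le\|\tilde y-y\|\le t$ because $\tilde y\ge0$. By O.2, $\|\nabla r_i(\tilde x)\|\le L_it^2/2$ and $|r_i(\tilde x)|\le L_it^3/6$. Hence

$$\|\nabla_x(\mathcal L-K_z)(\tilde z)\|\le\frac{L_0+\langle L_g,\tilde y\rangle}2t^2+\kappa\theta(x)t^2,\qquad \|\nabla_y(\mathcal L-K_z)(\tilde z)\|\le\frac{\|L_g\|}6t^3+\frac{\kappa\theta(x)}2t^2.$$

Add these bounds and use $\langle L_g,\tilde y\rangle\le\langle L_g,y^+\rangle+\|L_g\|t$. □

**The re-SQP ($\kappa=1$) and re-SQCQP ($\kappa=0$) methods:**

(0) Fix $z_0=(x_0,y_0)\in\mathbb E$ and $0<\sigma_\ell<\sigma_u<1$. Set $k=1$.

(1) Stop if $z_{k-1}$ is a KKT pair.

(2) Find $\lambda_k>0$ for which $\tilde z_k=\tilde z(z_{k-1},\lambda_k)$ satisfies $\sigma_\ell\le\lambda_k\phi_{z_{k-1}}(\|\tilde z_k-z_{k-1}\|)\le\sigma_u$.

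(3) Set $v_k=v(z_{k-1},\lambda_k)$ and $z_k=z_{k-1}-\lambda_kv_k$. Increase $k$ by one and return to step 1.

**end**

We make two remarks. First, the $x$-component of $N_\Omega$ is zero, so

$$v_k=\Big(\nabla_x\mathcal L(\tilde z_k),\ \ \lambda_k^{-1}(y_{k-1}-\tilde y_k)-g(\tilde x_k)+\nabla_yK_{z_{k-1}}(\tilde z_k)\Big).$$

This is the formula used in [7] for each method.

Second, if $\tilde z(z,\lambda)=z$, then Lemma 4.1 gives $v=0$, so $z$ is a KKT pair. Hence Section 3, with $T=T_{K_{z_{k-1}}}$, carries out step 2 whenever $\phi_{z_{k-1}}$ is not identically zero. This is always so if some $L_i$ is positive. Below we consider runs in which step 2 is carried out, by this procedure or any other.

### 4.2 Complexity analysis

Let $z^*$ be a KKT pair nearest to $z_0$, and define

$$d_0:=\|z_0-z^*\|,\qquad R:=\frac{d_0}{\sqrt{1-\sigma_u^2}},\qquad M:=a(z_0)+5\|L_g\|R.$$

The ergodic quantities are given by (4) with all $\varepsilon_i=0$.

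**Theorem 4.2.** *Assume O.1–O.3, and suppose that either method has completed $k\ge1$ iterations. Then:*

*(a) (pointwise rate) $(\tilde z_k,v_k,0)$ satisfies (10), and*
$$\min_{i\le k}\|v_i\|\le\frac{2MR^2}{\sigma_\ell\,k};$$

*(b) (ergodic rate) $(\tilde z_k^a,v_k^a,\varepsilon_k^a)$ satisfies (10), and*
$$\|v_k^a\|\le\frac{2MRd_0}{\sigma_\ell\,k^{3/2}},\qquad 0\le\varepsilon_k^a\le\frac{2MR^2d_0}{\sigma_\ell\,k^{3/2}};$$

*(c) (stepsizes) $\lambda_k\ge\sigma_\ell/(MR)$.*

*Proof.* Lemma 4.1, step 2 and the monotonicity of $T_{\mathcal L}$ give (3) with $\sigma=\sigma_u$ and $\varepsilon_i=0$. By Lemma 2.1, $t_i\le R$ and $\|z_{i-1}-z_0\|\le2d_0\le2R$.

By O.2 and the triangle inequality, $\theta$ is $\|L_g\|$-Lipschitz, so $a$ is $2\|L_g\|$-Lipschitz. Therefore

$$\sigma_\ell\le\lambda_i\phi_{z_{i-1}}(t_i)\le\lambda_i\Big(a(z_0)+4\|L_g\|R+\tfrac23\|L_g\|R\Big)t_i\le\lambda_iMt_i.$$

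This proves (c). It also lets us apply Theorem 2.2 with $\psi(t)=Mt$ and $c=\sigma_\ell$, which gives the upper bounds in (a) and (b).

By Lemma 4.1 and (9), each triple $(\tilde z_i,v_i,0)$ satisfies (10). For fixed $z'\in\Omega$, the left side of (10) is convex in $z\in\Omega$. Averaging and using (5), we obtain

$$\mathcal L(\tilde x_k^a,y')-\mathcal L(x',\tilde y_k^a)\le\frac{G_k(z')}{\Lambda_k}=\langle v_k^a,\tilde z_k^a-z'\rangle+\varepsilon_k^a .$$

This is (10) for the ergodic triple, and the choice $z'=\tilde z_k^a$ gives $\varepsilon_k^a\ge0$. □

**Corollary 4.3.** *Assume O.1–O.3, and let $\bar\rho,\bar\varepsilon>0$. Then, for either method:*

*(a) a $(\bar\rho,0)$-saddle point is found within $\lceil 2MR^2/(\sigma_\ell\bar\rho)\rceil$ iterations;*

*(b) a $(\bar\rho,\bar\varepsilon)$-saddle point is found within*
$$\Big\lceil\Big(\frac{2MRd_0}{\sigma_\ell}\max\Big\{\frac1{\bar\rho},\frac R{\bar\varepsilon}\Big\}\Big)^{2/3}\Big\rceil$$
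*iterations;*

*(c) suppose that $L_0>0$, that step 2 uses the Bracketing/Bisection procedure, and that the method stops at the first trial of an iteration if $\|v(z_{k-1},1)\|\le\bar\rho$. Then (a) and (b) remain valid, and each iteration solves at most*
$$2+\log_2\left(3+\frac3\gamma\max\Big\{3\log^+\frac{MR}{\sigma_\ell},\ \log^+\frac4{L_0\bar\rho}\Big\}\right)$$
*subproblems, where $\gamma=\log(\sigma_u/\sigma_\ell)$.*

*Proof.* A stop in step 1, or at the test in (c), provides a $(\bar\rho,0)$-saddle point; for the test, use Lemma 4.1 and (9). Otherwise (a) and (b) follow from Theorem 4.2.

For (c), consider an iteration that goes beyond its first trial. By Proposition 3.2 the search terminates, so the iteration is completed and Theorem 4.2 applies to it. It remains to bound $\Delta$.

If $h(1)>\sigma_u$, then $\lambda_k<1$. By (8) and Theorem 4.2(c), $\Delta\le\gamma+3\log(MR/\sigma_\ell)$.

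If $h(1)<\sigma_\ell$, let $t=\|\tilde z(z_{k-1},1)-z_{k-1}\|$, so that $h(1)\ge L_0t/2$. The test has failed, so Lemma 4.1 gives

$$\bar\rho<\|v(z_{k-1},1)\|\le(1+h(1))\,t\le 2t\le4h(1)/L_0.$$

Hence $\Delta=\log(\sigma_u/h(1))\le\log(4/(L_0\bar\rho))$. Insert these two bounds into Proposition 3.2. □

The hypotheses in (c) are those needed in [7]. The bound stated there is infinite when $L_0=0$, and the termination test is case (i) in the proof of its Corollary 5.10.

We finish by putting the bounds in the form given in [7]. Assume, as is done there, that $\sigma_\ell^{-1}$ and $(1-\sigma_u)^{-1}$ are $\mathcal O(1)$, and let

$$m_0:=\max\{L_0,\ \langle L_g,y_0^+\rangle,\ \kappa\theta(x_0)\},\qquad C:=\max\{m_0,\|L_g\|d_0\}.$$

For $\kappa=0$, the number $m_0$ is the constant $\widetilde m_0$ of [7], which does not involve the size of the Hessians. We have $R=\mathcal O(d_0)$ and $M=\mathcal O(C)$, so Theorem 4.2 reads

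$$\min_{i\le k}\|v_i\|=\mathcal O\Big(\frac{Cd_0^2}k\Big),\qquad\|v_k^a\|=\mathcal O\Big(\frac{Cd_0^2}{k^{3/2}}\Big),\qquad\varepsilon_k^a=\mathcal O\Big(\frac{Cd_0^3}{k^{3/2}}\Big).$$

Up to rounding, the iteration counts of Corollary 4.3 are

$$\mathcal O\Big(\frac{Cd_0^2}{\bar\rho}\Big)\qquad\text{and}\qquad\mathcal O\Big(C^{2/3}\max\Big\{\frac{d_0^{4/3}}{\bar\rho^{2/3}},\frac{d_0^2}{\bar\varepsilon^{2/3}}\Big\}\Big).$$

Finally, put $S:=1+m_0+d_0+\|L_g\|+(L_0\bar\rho)^{-1}$, so that $MR=\mathcal O(S^3)$. If also $\gamma^{-1}=\mathcal O(1)$, then Corollary 4.3(c) gives $\mathcal O(1+\log^+\log S)$ subproblems per iteration. These are the bounds (109)–(113) of [7], for both methods.
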